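# Sharp Error Bounds and Exact Recovery for Generalized Nonconvex Hyperspectral Anomaly Detection with a Learned Dictionary

Claude

*Autonomous unpublished manuscript*

**Abstract.** The GNBRL model of Yu and Bai separates the anomalies of a hyperspectral image from its background by applying one concave function $\psi$ to the gradients of a dictionary, to the representation coefficients, and to the anomalies. Its known error bound is proportional to the size of the true anomaly tensor and rests on assumptions about the optimal dictionary. In this paper, we prove error bounds that vanish for sparse anomalies of any magnitude. First, for every concave $\psi$ and a given dictionary, possibly rank deficient, the error is at most four times the size of the anomalies lying outside a sparse pixel set, provided the regularization ratio lies in an explicit range. Second, for bounded $\psi$, we prove a bound for the full model in which nothing is assumed about the learned dictionary. For capped functions it gives exact recovery along every minimizing sequence when the background is incoherent and strong enough. Finally, we show that the admissible sparsity has the optimal order, and that with a learned dictionary the convex and $\ell_p$ models miss large anomalies for every fixed choice of parameters.

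**Key words.** hyperspectral anomaly detection, concave penalty, dictionary learning, error bound, exact recovery

**MSC codes.** 15A69, 15A42, 90C26

## 1. Introduction.

A hyperspectral image assigns a spectrum to every pixel of a scene, and hyperspectral anomaly detection (HAD) looks for the few pixels whose spectra do not fit the background. Tensor representation methods write the data as $\mathcal X=\mathcal A*\mathcal L+\mathcal S$, with a dictionary $\mathcal A$, low rank coefficients $\mathcal L$, and an anomaly tensor $\mathcal S$ having few nonzero tubes.

Yu and Bai [15] introduced the model of generalized nonconvex background representation learning with dictionary constraint (GNBRL), which estimates all three tensors together. Their recovery theorem [15, Theorem 3.10] concerns an optimal triple $(\mathcal A^\star,\mathcal L^\star,\mathcal S^\star)$. It assumes that $\mathcal X=\mathcal A^\star*\mathcal L^\natural+\mathcal S^\natural$, that $\mathcal A^\star$ satisfies a restricted eigenvalue condition, and that $\|\mathcal L^\natural\|_\psi\le\|\mathcal L^\star\|_\psi$. In the notation of section 3, the conclusion is

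$$\|\mathcal S^\star-\mathcal S^\natural\|_{F,\psi}\le\frac{2\lambda_2}{\lambda_2-\lambda_1 r\vartheta}\,\|\mathcal S^\natural\|_{F,\psi}\qquad(\lambda_2>\lambda_1r\vartheta),\tag{1.1}$$

where $r=\min\{n_1,n_2\}$ and $\vartheta>0$ depends on the restricted eigenvalue. Zhang et al. [18] had obtained a bound of this form for Tucker rank. Later HAD papers [16, 17] develop further models and convergent algorithms.

Exact recovery is well understood for convex penalties. Chandrasekaran et al. [2] and Hsu, Kakade, and Zhang [5] treated matrices with deterministic supports, Lu et al. [8] and Shen, Zhang, and Kong [13] treated tensors, and Liu and Li [7] allowed a prebuilt dictionary. It is also known for nonconvex projection algorithms [9, 10]. For nonconvex penalties, Zhao et al. [19] derived error bounds in robust tensor completion, and Sagan and Mitchell [12] gave guarantees for outliers bounded in terms of the low rank matrix. Results valid for all concave penalties at once were proved for sparse vectors by Gribonval and Nielsen [4] and for low rank matrices by Foucart [3]. Those results involve a single penalty and a fixed linear map.

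Two concerns about (1.1) remain. Its factor exceeds 2, whereas the trivial estimate $\mathcal S=0$ has error $\|\mathcal S^\natural\|_{F,\psi}$, so it does not show that any anomaly is found. Moreover, its hypotheses are about the output of the model. In particular, it presupposes that the learned dictionary represents the true background. Our contributions are as follows.

(1) For every concave $\psi$, we replace $\mathcal S^\natural$ on the right of (1.1) by its part outside a sparse pixel set (Theorem 3.4). An explicit range for $\lambda_2/\lambda_1$ takes the place of the eigenvalue condition and of the assumption on $\mathcal L^\star$.

(2) For bounded $\psi$, we remove all assumptions on the learned dictionary (Theorem 3.7). This covers the capped $\ell_1$ function adopted in the experiments of [15]. To our knowledge, it gives the first exact recovery guarantee for the jointly optimized model.

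(3) We show that the sparsity level and the parameter range have the optimal order for well-conditioned dictionaries (Theorem 4.1 and Remark 4.2). We also show that (2) is false for $\psi(x)=x^p$, $0<p\le1$ (Theorem 4.3).

Section 2 fixes the notation. Section 3 proves the error bounds, section 4 examines their sharpness, and section 5 concludes. The main technical inequality is proved in Appendix A.

## 2. Preliminary knowledge on tensors.

For a matrix, $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_*$ are the spectral, Frobenius, and nuclear norms. The superscripts $H$ and $\dagger$ denote the conjugate transpose and the pseudoinverse. A *contraction* is a matrix of spectral norm at most 1. Multiplication by a contraction increases no singular value.

For $\mathcal X\in\mathbb R^{n_1\times n_2\times n_3}$, let $\bar X^{(k)}$, $k\in[n_3]:=\{1,\dots,n_3\}$, be the frontal slices of its unnormalized discrete Fourier transform along the third mode. Parseval's identity reads

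$$\|\mathcal X(i,j,:)\|_F^2=\frac1{n_3}\sum_k|\bar X^{(k)}_{ij}|^2.\tag{2.1}$$

The t-product $\mathcal A*\mathcal L$ [6], the pseudoinverse $\mathcal A^\dagger$, and the identity $\mathcal I$ have Fourier slices $\bar A^{(k)}\bar L^{(k)}$, $(\bar A^{(k)})^\dagger$, and $I$, respectively. We put $\|\mathcal A\|=\max_k\|\bar A^{(k)}\|$ and $\operatorname{rank}_{\rm av}\mathcal X=n_3^{-1}\sum_k\operatorname{rank}\bar X^{(k)}$.

For a pixel set $\Omega\subseteq[n_1]\times[n_2]$, the tensor $\mathcal X_\Omega$ keeps the tubes indexed by $\Omega$ and is zero elsewhere. Given $d>0$, we call $\Omega$ *$d$-sparse* if it has at most $d$ pixels in each row and each column. Throughout, $\hat d:=d\sqrt{n_3}$.

**Lemma 2.1 (Schur test).** *If $\sum_j|G_{ij}|\le r_i$ and $\sum_i|G_{ij}|\le r'_j$, then $G=\operatorname{diag}(r)^{1/2}K\operatorname{diag}(r')^{1/2}$ for a contraction $K$.*

*Proof.* Put $K_{ij}=G_{ij}/(r_ir'_j)^{1/2}$, with $0/0=0$. The Cauchy–Schwarz inequality with weights $|G_{ij}|$ gives $|u^HKv|\le\|u\|\|v\|$. ∎

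## 3. Error bounds for the GNBRL model.

In this section, we first recall the model. We then bound the error for a given dictionary, and finally for a learned one.

### 3.1. The generalized nonconvex model.

The following assumption is in force throughout.

*Assumption* 3.1. The function $\psi:\mathbb R_+\to\mathbb R_+$ is continuous, nondecreasing, concave, and not identically zero, and $\psi(0)=0$.

For a matrix, let $\|M\|_\psi=\sum_i\psi(\sigma_i(M))$. For tensors, let

$$\|\mathcal L\|_\psi=\frac1{n_3}\sum_k\|\bar L^{(k)}\|_\psi,\qquad\|\mathcal S\|_{F,\psi}=\sum_{i,j}\psi(\|\mathcal S(i,j,:)\|_F).$$

Rotfel'd's theorem [11] states that $\|M+N\|_\psi\le\|M\|_\psi+\|N\|_\psi$ for complex matrices of equal size. By concavity, $\psi$ is subadditive, is positive on $(0,\infty)$, and satisfies $\psi(cx)\le\max\{1,c\}\psi(x)$. Hence $\|\cdot\|_{F,\psi}$ obeys the triangle inequality, and $\psi(\|\mathcal S\|_F)\le\|\mathcal S\|_{F,\psi}$.

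Let $\nabla_u$ be the forward difference along mode $u$, with its last slice set to zero. For $\alpha_u\ge0$ and $\lambda_1,\lambda_2>0$, the GNBRL model [15, (3.5)] is

$$\min_{\mathcal A,\mathcal L,\mathcal S}\ \Phi:=\sum_{u=1}^3\alpha_u\|\nabla_u\mathcal A\|_\psi+\lambda_1\|\mathcal L\|_\psi+\lambda_2\|\mathcal S\|_{F,\psi}\quad\text{s.t.}\quad\mathcal X=\mathcal A*\mathcal L+\mathcal S,\tag{3.1}$$

where $\mathcal A$ has the size of $\mathcal X$. We write $\lambda=\lambda_2/\lambda_1$ and denote the infimum by $\Phi_*$.

A feasible triple is *$\varepsilon$-optimal* if $\Phi\le\Phi_*+\varepsilon$. A feasible pair $(\mathcal L,\mathcal S)$ is *$\varepsilon$-optimal for $\mathcal A$* if its value is within $\varepsilon$ of the infimum with $\mathcal A$ held fixed. Every $\varepsilon$-optimal triple gives an $\varepsilon$-optimal pair for its own dictionary.

### 3.2. Error bound for a given dictionary.

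Here $\mathcal A\ne0$ may have any number of lateral slices. Let $a=\|\mathcal A\|$, and let $\kappa\geq1$ be the ratio of $a$ to the smallest *nonzero* singular value of the slices $\bar A^{(k)}$.

**Definition 3.2.** *Let $\bar L^{\natural(k)}=U_k\Sigma_kV_k^H$ be compact SVDs and let $\nu>0$. The pair $(\mathcal A,\mathcal L^\natural)$ is $\nu$-incoherent if $\mathcal L^\natural=\mathcal A^\dagger*\mathcal A*\mathcal L^\natural$ and, for every $k$, all rows of*

$$a^{-1}\bar A^{(k)}U_k,\qquad a\big((\bar A^{(k)})^\dagger\big)^HU_k,\qquad V_k$$

*have squared norm at most $\nu$.*

The first requirement is a normalization, since replacing $\mathcal L^\natural$ by $\mathcal A^\dagger*\mathcal A*\mathcal L^\natural$ does not change the background. For $\mathcal A=a\mathcal I$, the definition is the usual incoherence of each Fourier slice, with $\nu=\mu r/n$ for $n\times n$ slices of rank $r$. Our parameter range is

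$$1352\,\kappa\nu^2\le\lambda\le\frac1{128\,\kappa\hat d^2},\qquad104\,\kappa\nu\le a\lambda\le\frac1{4\hat d}.\tag{3.2}$$

The error bounds rest on the following property, which holds for perturbations of any size.

**Theorem 3.3.** *Suppose that $(\mathcal A,\mathcal L^\natural)$ is $\nu$-incoherent, $\Omega$ is $d$-sparse, and (3.2) holds. Then, for every $\mathcal Z$ and $\mathcal H=\mathcal A*\mathcal Z$,*

$$\|\mathcal L^\natural+\mathcal Z\|_\psi-\|\mathcal L^\natural\|_\psi\ge\lambda\Big(2\|\mathcal H_\Omega\|_{F,\psi}-\tfrac12\|\mathcal H\|_{F,\psi}\Big).\tag{3.3}$$

We prove Theorem 3.3 in Appendix A. It yields our first error bound.

**Theorem 3.4.** *Let $\mathcal X=\mathcal A*\mathcal L^\natural+\mathcal S^\natural$, where $(\mathcal A,\mathcal L^\natural)$ is $\nu$-incoherent, and let (3.2) hold. If $(\mathcal L,\mathcal S)$ is $\varepsilon$-optimal for $\mathcal A$, then for every $d$-sparse $\Omega$,*

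$$\psi(\|\mathcal S-\mathcal S^\natural\|_F)\le\|\mathcal S-\mathcal S^\natural\|_{F,\psi}\le4\|\mathcal S^\natural_{\Omega^c}\|_{F,\psi}+\frac{2\varepsilon}{\lambda_2}.\tag{3.4}$$

*In particular, if the support of $\mathcal S^\natural$ is $d$-sparse, every optimal pair has $\mathcal S=\mathcal S^\natural$.*

*Proof.* Put $\mathcal H=\mathcal S^\natural-\mathcal S=\mathcal A*(\mathcal L-\mathcal L^\natural)$. The triangle inequality, applied separately on $\Omega$ and $\Omega^c$, gives

$$\|\mathcal S\|_{F,\psi}-\|\mathcal S^\natural\|_{F,\psi}\ge\|\mathcal H\|_{F,\psi}-2\|\mathcal H_\Omega\|_{F,\psi}-2\|\mathcal S^\natural_{\Omega^c}\|_{F,\psi}.\tag{3.5}$$

Adding $\lambda_1$ times (3.3) to $\lambda_2$ times (3.5), we get

$$\varepsilon\ge\Phi(\mathcal A,\mathcal L,\mathcal S)-\Phi(\mathcal A,\mathcal L^\natural,\mathcal S^\natural)\ge\frac{\lambda_2}2\|\mathcal H\|_{F,\psi}-2\lambda_2\|\mathcal S^\natural_{\Omega^c}\|_{F,\psi}.\qquad∎$$

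*Remark* 3.5. Rescaling $\mathcal A$ changes neither $\kappa$ nor $\nu$. Whenever $416\kappa\nu\hat d\le1$, the values $a=1/(13\nu)$ and $\lambda=1352\kappa\nu^2$ satisfy (3.2). This single choice serves all $\psi$.

For $\psi(x)=x^p$, inequality (3.3) is invariant under $(\mathcal A,\lambda)\mapsto(\tau\mathcal A,\tau^{-p}\lambda)$. Thus (3.2) can be replaced by

$$8\kappa(13\nu)^{2-p}\le\lambda a^p\le8\kappa(32\kappa\hat d)^{p-2}.\tag{3.6}$$

Indeed, write $\lambda a^p=8\kappa y^{2-p}$ and rescale to $a=1/y$, $\lambda=8\kappa y^2$.

*Remark* 3.6. Theorem 3.4 applies to $\mathcal A=\mathcal A^\star$ in the setting of (1.1). For $\Omega=\emptyset$ and $d\to0$, the upper restrictions in (3.2) disappear, and we obtain a bound of the form (1.1) with factor 4. The gain comes from nonempty $\Omega$. In the convex matrix case with the identity dictionary, the order $d\asymp1/\nu$ is due to [5], where the constants are better.

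### 3.3. Error bound for a learned dictionary.

We now assume only that $\mathcal X=\mathcal B+\mathcal S^\natural$ for a background $\mathcal B$. Let $J=I-n_1^{-1}\mathbf 1\mathbf 1^T$ be the centering matrix, and let $J\mathcal B$ be obtained by applying $J$ to each frontal slice.

**Theorem 3.7.** *Let $\psi_\infty:=\sup\psi<\infty$. Suppose that in the compact SVDs $J\bar B^{(k)}=U_k\Sigma_kV_k^H$, all rows of $[U_k,\ n_1^{-1/2}\mathbf 1]$ and of $V_k$ have squared norm at most $\nu$. Let $a>0$ be any number such that (3.2) holds with $\kappa=1$ and*

$$\alpha_1\psi(2a/n_1)\ge\lambda_1\psi_\infty.\tag{3.7}$$

*Put $\gamma=\psi_\infty\operatorname{rank}_{\rm av}\mathcal B-\|J\mathcal B/a\|_\psi$. Then, for every $\varepsilon$-optimal triple $(\mathcal A,\mathcal L,\mathcal S)$ of (3.1) and every $d$-sparse $\Omega$,*

$$\|\mathcal S-\mathcal S^\natural\|_{F,\psi}\le4\|\mathcal S^\natural_{\Omega^c}\|_{F,\psi}+\frac{2(\varepsilon+\lambda_1\gamma)}{\lambda_2}.\tag{3.8}$$

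*Proof.* The triple $(\tau\mathcal B,\tau^{-1}\mathcal B^\dagger*\mathcal B,\mathcal S^\natural)$ is feasible for every $\tau>0$. Letting $\tau\to0$ gives

$$\Phi_*\le\lambda_1\psi_\infty\operatorname{rank}_{\rm av}\mathcal B+\lambda_2\|\mathcal S^\natural\|_{F,\psi}.\tag{3.9}$$

Next we eliminate the dictionary. The operator $\nabla_1$ multiplies each Fourier slice by a matrix $N$ for which $N^TN$ is the Laplacian of a path. The smallest nonzero singular value of $N$ is $2\sin(\pi/(2n_1))\ge2/n_1$, and $J=N^\dagger N$.

Fix $k$ and split the SVD of $J\bar A^{(k)}/a$ as $G_0+G_1$, where $G_0$ carries the singular values larger than 1. Let $g=\operatorname{rank}G_0$. Then $N\bar A^{(k)}$ has at least $g$ singular values larger than $2a/n_1$, so (3.7) gives $\alpha_1\|N\bar A^{(k)}\|_\psi\ge\lambda_1g\psi_\infty$. Since $G_1$ is a contraction,

$$\|(G_0+G_1)\bar L^{(k)}\|_\psi\le g\psi_\infty+\|\bar L^{(k)}\|_\psi.$$

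Averaging over $k$, we find that for all $\mathcal A$ and $\mathcal L$,

$$\alpha_1\|\nabla_1\mathcal A\|_\psi+\lambda_1\|\mathcal L\|_\psi\ge\lambda_1\|J(\mathcal A*\mathcal L)/a\|_\psi.\tag{3.10}$$

Put $\mathcal H=\mathcal S^\natural-\mathcal S=\mathcal A*\mathcal L-\mathcal B$. Let $\mathcal O$ be the $n_1\times n_1\times n_3$ tensor whose Fourier slices all equal $\mathbf 1\mathbf 1^T$. Concatenating along the second mode, define

$$\tilde{\mathcal L}=[J\mathcal B/a,\ \tau\mathcal O],\qquad\tilde{\mathcal Z}=[\mathcal H/a,\ 0].$$

The $k$th Fourier slice of $\tilde{\mathcal L}$ has singular vectors $[U_k,n_1^{-1/2}\mathbf 1]$ and $\operatorname{diag}(V_k,n_1^{-1/2}\mathbf 1)$. Hence $(a\mathcal I,\tilde{\mathcal L})$ is $\nu$-incoherent, and

$$\|\tilde{\mathcal L}\|_\psi=\|J\mathcal B/a\|_\psi+\psi(\tau n_1).$$

Because $I-J$ has rank one,

$$\|\tilde{\mathcal L}+\tilde{\mathcal Z}\|_\psi\le\|J(\mathcal B+\mathcal H)/a\|_\psi+\psi_\infty.$$

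Applying Theorem 3.3 with the dictionary $a\mathcal I$ and letting $\tau\to\infty$, we obtain

$$\|J(\mathcal A*\mathcal L)/a\|_\psi\ge\|J\mathcal B/a\|_\psi+\lambda\Big(2\|\mathcal H_\Omega\|_{F,\psi}-\tfrac12\|\mathcal H\|_{F,\psi}\Big).$$

Together with (3.10) and (3.5), this gives

$$\Phi(\mathcal A,\mathcal L,\mathcal S)\ge\lambda_1\|J\mathcal B/a\|_\psi+\lambda_2\Big(\|\mathcal S^\natural\|_{F,\psi}+\tfrac12\|\mathcal H\|_{F,\psi}-2\|\mathcal S^\natural_{\Omega^c}\|_{F,\psi}\Big).$$

Comparison with (3.9) proves (3.8). ∎

Five of the eight functions listed in [15] are eventually constant: the minimax concave penalty (MCP) and the four capped functions. For these, $\gamma$ can vanish.

**Corollary 3.8.** *Let $\psi$ be constant on $[v,\infty)$, and let $\nu$ be as in Theorem 3.7. Suppose that the support of $\mathcal S^\natural$ is $d$-sparse with $416\nu\hat d\le1$, and that each $J\bar B^{(k)}$ has $\operatorname{rank}\bar B^{(k)}$ singular values of size at least $v/(13\nu)$. Choose*

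$$\lambda_2=1352\nu^2\lambda_1,\qquad\alpha_1\ge\frac{\lambda_1\psi_\infty}{\psi(2/(13\nu n_1))}.$$

*Then every $\varepsilon$-optimal triple satisfies $\|\mathcal S-\mathcal S^\natural\|_{F,\psi}\le2\varepsilon/\lambda_2$. Thus $\mathcal S\to\mathcal S^\natural$ and $\mathcal A*\mathcal L\to\mathcal B$ along every minimizing sequence, whatever the magnitudes of the anomalies.*

*Proof.* Take $a=1/(13\nu)$. Then (3.2) with $\kappa=1$ and (3.7) hold, and $\gamma=0$. ∎

*Remark* 3.9. Near-minimizers cannot be avoided here. In Corollary 3.8, suppose that $\mathcal B\ne0$ and that the inequality for $\alpha_1$ is strict. An optimal triple would have $\mathcal A*\mathcal L=\mathcal B$, and hence $\nabla_1\mathcal A\ne0$. Then (3.10) would be strict, contradicting (3.9). So in this regime the optimal triple assumed in (1.1) does not exist, although the model identifies $\mathcal S^\natural$.

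Both theorems extend to the penalized model [15, (4.1)], which is the one used for noisy data.

**Corollary 3.10.** *In Theorem 3.4 or 3.7, suppose that $\mathcal X+\mathcal N$ is observed, where $\|\mathcal N\|_F^2\le n_1n_2\sigma^2$ and $\sigma>0$. Replace the constraint by the penalty $\frac\beta2\|\mathcal A*\mathcal L+\mathcal S-\mathcal X-\mathcal N\|_F^2$ with $\beta=\lambda_2\psi(\sigma)/\sigma^2$. Then the $\varepsilon$-optimal points satisfy (3.4) or (3.8), respectively, with $7n_1n_2\psi(\sigma)$ added on the right.*

*Proof.* Let $\mathcal R=\mathcal A*\mathcal L+\mathcal S-\mathcal X-\mathcal N$ and $\mathcal S'=\mathcal S-\mathcal R-\mathcal N$. Every point feasible for $\mathcal X$ incurs the penalty $\frac\beta2\|\mathcal N\|_F^2$. Hence replacing $\mathcal S$ by $\mathcal S'$ gives an $\varepsilon'$-optimal point of the noiseless problem, where

$$\varepsilon'=\varepsilon+\lambda_2(\|\mathcal R\|_{F,\psi}+\|\mathcal N\|_{F,\psi})+\tfrac\beta2(\|\mathcal N\|_F^2-\|\mathcal R\|_F^2).$$

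The bound for $\mathcal S$ therefore increases by at most

$$\Big(3\|\mathcal N\|_{F,\psi}+\frac{\psi(\sigma)}{\sigma^2}\|\mathcal N\|_F^2\Big)+\Big(3\|\mathcal R\|_{F,\psi}-\frac{\psi(\sigma)}{\sigma^2}\|\mathcal R\|_F^2\Big).$$

By Jensen's inequality, the first bracket is at most $4n_1n_2\psi(\sigma)$. A tube of $\mathcal R$ with norm $y\sigma$ contributes at most $(3\max\{1,y\}-y^2)\psi(\sigma)\le3\psi(\sigma)$ to the second. ∎

## 4. Sharpness analysis.

In this section, we first test the parameter range and the sparsity level. We then show that the learned dictionary result cannot extend to all $\psi$.

### 4.1. Parameter range and sparsity level.

Let $n_1=n_2=n$, let $b,d\le n/2$ be positive integers, and let $y>0$. Define $\mathcal X=\mathcal B+\mathcal S^\natural$ as follows. The tensor $\mathcal B$ equals $y$ on the leading $b\times b$ block of its first frontal slice. The tensor $\mathcal S^\natural$ equals $y/\sqrt{n_3}$ on the trailing $d\times d$ block of every frontal slice. All other entries are zero.

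The support of $\mathcal S^\natural$ is $d$-sparse, and $(a\mathcal I,\mathcal B/a)$ is $\nu$-incoherent with $\nu=1/b$. The same $\nu$ is valid in Theorem 3.7, since the left singular vector of $J\bar B^{(k)}$ has squared entries at most $1/b-1/n$.

**Theorem 4.1.** *For these data, the following statements hold.*

1. *If $(\mathcal B/a,\mathcal S^\natural)$ is optimal for the dictionary $a\mathcal I$, then*
$$\frac{\psi(by/a)}{b^2}\le\lambda\psi(y)\le\frac{\psi(\hat dy/a)}{\hat d^2}.\tag{4.1}$$
2. *Let $\psi$ be eventually constant, let (3.7) hold, and let $y$ be so large that $\psi(y)=\psi_\infty$ and $\gamma=0$. If $\mathcal S\to\mathcal S^\natural$ along some minimizing sequence of (3.1), then $\nu^2\le\lambda\le\hat d^{-2}$.*

*In both cases, $\nu\hat d\le1$.*

*Proof.* (1) Each Fourier slice of $\mathcal B$ has the single nonzero singular value $by$. The tensor $\mathcal S^\natural$ has one nonzero Fourier slice, whose only nonzero singular value is $\hat dy$. The two blocks share no row or column. For the choices $\mathcal S=\mathcal S^\natural$, $\mathcal S=\mathcal X$, and $\mathcal S=0$, the values of $\|\mathcal L\|_\psi+\lambda\|\mathcal S\|_{F,\psi}$ are therefore

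$$\psi(by/a)+\lambda d^2\psi(y),\qquad\lambda(b^2+d^2)\psi(y),\qquad\psi(by/a)+n_3^{-1}\psi(\hat dy/a).$$

Comparing the first with the other two gives (4.1). Since $m\mapsto\psi(my/a)/m^2$ is strictly decreasing, $\hat d\le b$.

(2) By (3.10) and continuity, $\Phi_*\ge\psi_\infty(\lambda_1+\lambda_2d^2)$. Inequality (3.9) holds for every decomposition of $\mathcal X$. The decompositions $0+\mathcal X$ and $\mathcal X+0$ give

$$\Phi_*\le\lambda_2\psi_\infty(b^2+d^2),\qquad\Phi_*\le\lambda_1\psi_\infty(1+1/n_3).$$

These imply $b^{-2}\le\lambda\le\hat d^{-2}$. ∎

*Remark* 4.2. For every $\psi$, the condition $416\nu\hat d\le1$ is thus optimal up to its constant, including the factor $\sqrt{n_3}$.

For MCP, the logarithm, and the capped $\ell_1$, capped MCP, and capped logarithm functions, $\psi(my)/\psi(y)$ tends to $1$ as $y\to\infty$ and to $m$ as $y\to0$. By (4.1), recovery for all $y$ then forces

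$$\nu^2\le\lambda\le\hat d^{-2},\qquad\nu\le a\lambda\le\hat d^{-1}.$$

So all four inequalities in (3.2) are necessary up to constants when $\kappa=1$. For $x^p$, (4.1) matches (3.6) in the same way.

The scale of the dictionary therefore matters for these five functions. With $\mathcal A=\mathcal I$, the largest admissible $\hat d$ has order $\nu^{-1/2}$. With $\mathcal A=\mathcal I/(13\nu)$, it has order $\nu^{-1}$.

### 4.2. Failure of power functions with a learned dictionary.

**Theorem 4.3.** *Suppose that $\psi(\sqrt x)/\psi(x)\to0$ as $x\to\infty$, as is the case for $\psi(x)=x^p$, $0<p\le1$. Fix the parameters of (3.1), $\varepsilon\ge0$, $\mathcal B$, and $\mathcal S^\natural\ne0$. If $\mathcal S_\tau$ belongs to an $\varepsilon$-optimal triple for $\mathcal X_\tau=\mathcal B+\tau\mathcal S^\natural$, then*

$$\lim_{\tau\to\infty}\frac{\|\mathcal S_\tau-\tau\mathcal S^\natural\|_{F,\psi}}{\|\tau\mathcal S^\natural\|_{F,\psi}}=1.$$

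*Proof.* The triple $(\tau^{-1/2}\mathcal X_\tau,\tau^{1/2}\mathcal I,0)$ is feasible. All singular values in its objective are $O(\sqrt\tau)$, so its value is $O(\psi(\sqrt\tau))$. The hypothesis makes $\psi$ unbounded, and hence $\|\mathcal S_\tau\|_{F,\psi}=o(\psi(\tau))$. By concavity, $\|\tau\mathcal S^\natural\|_{F,\psi}\ge c\psi(\tau)$ for some $c>0$. The triangle inequality completes the proof. ∎

For power functions, the dictionary thus absorbs large anomalies, and asymptotically the model does no better than $\mathcal S=0$. The contrast with Corollary 3.8 is consistent with the advantage of capped functions observed in [15, section 5.2].

## 5. Conclusions and future work.

We have replaced the error bound (1.1) by bounds that imply exact recovery at the optimal order of sparsity. They hold for all concave functions when the dictionary is given, and for bounded ones when it is learned.

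The results concern global near-minimizers and do not assert that a particular algorithm finds them. The constants are not optimized and are too large to certify scenes of the size tested in [15]. Two further questions are left open: the best dependence on $\kappa$, and recovery with a learned dictionary for the logarithm, which neither Theorem 3.7 nor Theorem 4.3 covers.

## Appendix A. Proof of Theorem 3.3.

We will reduce the theorem to the function $\min\{x,1\}$, for which we write $\|M\|_{\rm c}=\sum_i\min\{\sigma_i(M),1\}$. The idea is to shrink an arbitrary perturbation by contractions until it lies below the cap, and to charge the resulting loss in the background to the shrunken perturbation. The shrinking uses a variant of Sinkhorn's matrix scaling [14], and the use of row and column sums follows [2, 5]. We need three lemmas.

**Lemma A.1.** *Let $P,Q$ be orthogonal projectors with complements $P^\perp,Q^\perp$. If $\|P^\perp MQ^\perp\|\le\frac12$, then*

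$$\|M\|_{\rm c}\ge\|PMQ\|_{\rm c}+\|P^\perp MQ^\perp\|_*-\|PMQ^\perp\|_F^2-\|P^\perp MQ\|_F^2.$$

*Proof.* Let $f(M)=\|M\|_*-\|M\|_{\rm c}=\sum_i(\sigma_i(M)-1)_+$. Then

$$f(M)=\max_{\|F\|,\|G\|\le1}\Big\{\operatorname{Re}\operatorname{tr}(F^HMG)-\tfrac12\|F\|_F^2-\tfrac12\|G\|_F^2\Big\}.$$

Indeed, von Neumann's trace inequality and $2\|GF^H\|_*\le\|F\|_F^2+\|G\|_F^2$ bound the expression by $\sum_i(\sigma_i(M)-1)\sigma_i(GF^H)\le f(M)$. The singular vectors with $\sigma_i>1$ give equality.

Take maximizers $F,G$, and put $u=\|P^\perp F\|_F$ and $w=\|Q^\perp G\|_F$. Expanding into four blocks gives

$$\begin{aligned}f(M)&\le f(PMQ)+w\|PMQ^\perp\|_F+u\|P^\perp MQ\|_F+\tfrac12uw-\tfrac12(u^2+w^2)\\&\le f(PMQ)+\|PMQ^\perp\|_F^2+\|P^\perp MQ\|_F^2.\end{aligned}$$

Subtract this from the pinching inequality $\|M\|_*\ge\|PMQ\|_*+\|P^\perp MQ^\perp\|_*$. ∎

The first estimate in the next lemma is a trace inequality of Jensen type; compare [1].

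**Lemma A.2.** *Let $L=U\Sigma V^H$ be a compact SVD and $T$ a positive definite contraction. Let $P$ be the orthogonal projector onto the range of $TU$, and put $\eta=\operatorname{tr}(U^H(I-T^2)U)$. Then, for every matrix $F$,*

$$\|TL\|_{\rm c}\ge\|L\|_{\rm c}-\eta,\qquad\|PF\|_F^2\le\|U^HTF\|_F^2+\eta\|F\|^2.$$

*Proof.* Let $\Sigma_1=\min\{\Sigma,I\}$. The matrix $TU\Sigma_1=TL(V\Sigma^{-1}\Sigma_1)$ is a contraction, and so is $V\Sigma^{-1}\Sigma_1$. Hence

$$\|TL\|_{\rm c}\ge\|TU\Sigma_1\|_*\ge\operatorname{tr}(U^HT^2U\Sigma_1)\ge\operatorname{tr}\Sigma_1-\eta.$$

The second estimate holds because $P-TUU^HT$ is positive semidefinite with trace $\eta$. ∎

Both estimates are unchanged if $U$ is replaced by another orthonormal basis of its range.

**Lemma A.3.** *Let the nonzero singular values of $A$ lie in $[1/\kappa,1]$. Let $L=A^\dagger AL$ have compact SVD $U\Sigma V^H$, and let all rows of $AU$, $(A^\dagger)^HU$, and $V$ have squared norm at most $\nu$. Given $Z$ and $t\ge1$, put $H=AZ$ and $\Delta=t/(2\kappa)$. Then there is a matrix $(x_{ij})$ with the following properties.*

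1. *We have $0\le x_{ij}\le|H_{ij}|$, and all row and column sums of $(x_{ij})$ are at most $\Delta$.*
2. *We have $x_{ij}=|H_{ij}|$ unless row $i$ or column $j$ is saturated, that is, has sum $\Delta$.*
3. *For every nonnegative matrix $(\omega_{ij})$ with row and column sums at most 1,*
$$\|L+Z\|_{\rm c}-\|L\|_{\rm c}\ge\frac1t\sum_{i,j}\omega_{ij}x_{ij}-26\kappa\nu\sum_{i,j}x_{ij}.$$

*Proof.* Take a compact SVD $A=U_A\Sigma_AV_A^H$, and put $O=U_AV_A^H$ and $A_0=U_A\Sigma_AU_A^H+I-U_AU_A^H$. Replacing $(A,L,Z,U)$ by $(A_0,OL,OZ,OU)$ preserves $H$, $\|L\|_{\rm c}$, $AU$, and $(A^\dagger)^HU$, and does not increase $\|L+Z\|_{\rm c}$. We may therefore assume that $A$ is Hermitian with $\kappa^{-1}I\preceq A\preceq I$. Write $C=A^{-1}$ and $\delta=1/(2\kappa)$, so that $\Delta=t\delta$.

*Step 1: Scaling.* The function

$$\sum_{i,j}|H_{ij}|e^{-z_i-z'_j}+\Delta\Big(\sum_iz_i+\sum_jz'_j\Big)$$

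is coercive on $z,z'\ge0$. At a minimizer, set $G_{ij}=e^{-z_i-z_j'}H_{ij}$ and $x_{ij}=|G_{ij}|$. Let $r_i$, $r'_j$, and $\xi$ be the row sums, the column sums, and the total sum of $(x_{ij})$. The optimality conditions give $r_i\le\Delta$, with equality if $z_i>0$, and likewise for columns. This proves (1) and (2).

Put $q_i=\min\{1,\sqrt{\delta/r_i}\}\in[t^{-1/2},1]$, with $q_i=1$ if $r_i=0$, and put $W=\operatorname{diag}(q_ie^{-z_i})$. Define $q_j'$ and $W'$ in the same way. Let $\Lambda=\{i:W_{ii}<1\}$ and $\Lambda'=\{j:W'_{jj}<1\}$. Each row or column indexed by these sets has sum at least $\delta$, so

$$|\Lambda|,\ |\Lambda'|\le\xi/\delta.\tag{A.1}$$

*Step 2: A test matrix.* Let $Y=WHW'$, so that $Y_{ij}=q_iq_j'G_{ij}$. Define

$$E^0_{ij}=\omega_{ij}\frac{G_{ij}}{|G_{ij}|}\quad(0/0=0),\qquad E_{ij}=\frac{E^0_{ij}}{tq_iq'_j}.$$

Since $|E_{ij}|\le\omega_{ij}$, Lemma 2.1 gives $\|E\|\le1$. Also, $\operatorname{tr}(E^HY)=t^{-1}\sum\omega_{ij}x_{ij}$.

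Call a nonnegative diagonal matrix $D$ *light* if $\|D\|^2\le\delta$ and $\|D\|_F^2\le\xi$. We claim that

$$Y=D_1KD_2,\qquad YE^H=D_1K_1D_3,\qquad E^HY=D_4K_2D_2,\tag{A.2}$$

with light $D_1,\dots,D_4$ and contractions $K,K_1,K_2$. The first identity is Lemma 2.1 for $G$, with $D_1=\operatorname{diag}(q_i\sqrt{r_i})$ and $D_2=\operatorname{diag}(q'_j\sqrt{r'_j})$. For the second, note that

$$(YE^H)_{il}=\frac{q_i}{tq_l}\big(G(E^0)^H\big)_{il}.$$

The matrix $G(E^0)^H$ has absolute row sums at most $r_i$ and absolute column sums at most $\rho_l:=\sum_j\omega_{lj}r'_j$. Here $\rho_l\le t\delta$ and $\sum_l\rho_l\le\xi$. Lemma 2.1 gives the identity with $D_3=\operatorname{diag}(\sqrt{\rho_l}/(tq_l))$, which is light because $(tq_l)^2\ge t$. The third identity is symmetric.

*Step 3: Passing the scaling through the dictionary.* Define

$$T=\big(I+C(W^{-2}-I)C\big)^{-1/2},\qquad R=TCW^{-1}.$$

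Then $T$ is a positive definite contraction, and $(R^HR)^{-1}=WA^2W+I-W^2$ lies between $\kappa^{-2}I$ and $I$. Thus $\|R\|\le\kappa$ and $\|R^{-1}\|\le1$.

Let $C_\Lambda$ consist of the columns of $C$ indexed by $\Lambda$, and let $\Pi$ be the orthogonal projector onto their span. Since $C_\Lambda^HC_\Lambda\succeq I$, we have $\Pi\preceq C_\Lambda C_\Lambda^H$. Since $T$ is the identity on $\ker\Pi$, we have $I-T^2\preceq\Pi$. By (A.1),

$$\operatorname{tr}\big(U^H(I-T^2)U\big)\le\|\Pi U\|_F^2\le\frac{\nu\xi}\delta,\qquad\operatorname{tr}\big(V^H(I-W'^2)V\big)\le\frac{\nu\xi}\delta.\tag{A.3}$$

Let $P$ and $Q$ be the orthogonal projectors onto the ranges of $TU$ and $W'V$, and put $L'=TLW'=PL'Q$. Apply Lemma A.2 to $L$ with $T$, and then to $(TL)^H$ with $W'$. This gives

$$\|L'\|_{\rm c}\ge\|L\|_{\rm c}-4\kappa\nu\xi.\tag{A.4}$$

Next, $(I-\Pi)TR=(I-\Pi)CW^{-1}=(I-\Pi)C$, so $TR=C+\Pi(TR-C)$. For light $D$, it follows that

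$$\|U^HTRD\|_F\le\|U^HCD\|_F+2\kappa\sqrt\delta\,\|\Pi U\|_F\le3\kappa\sqrt{\nu\xi}.$$

Moreover, $\|DR^{-1}TU\|_F^2=\|DWAU\|_F^2\le\nu\xi$ and $\|DW'V\|_F^2\le\nu\xi$. By (A.3) and the second estimate of Lemma A.2, every light $D$ of the appropriate size satisfies

$$\|PRD\|_F^2\le10\kappa^2\nu\xi,\qquad\|DR^{-1}P\|_F^2\le2\nu\xi,\qquad\|DQ\|_F^2\le2\nu\xi.\tag{A.5}$$

*Step 4: Estimating the blocks.* Put $Z'=TZW'=RY$. By (A.2) and (A.5), we have $\|Z'\|\le\kappa\delta=\frac12$ and

$$\|PZ'Q\|_*\le\sqrt{20}\,\kappa\nu\xi,\qquad\|PZ'\|_F^2\le5\kappa\nu\xi,\qquad\|Z'Q\|_F^2\le\kappa\nu\xi.\tag{A.6}$$

In the same way,

$$\begin{aligned}|\operatorname{tr}(E^HR^{-1}PZ')|&=|\operatorname{tr}(D_3R^{-1}P\cdot PRD_1K_1)|\le\sqrt{20}\,\kappa\nu\xi,\\|\operatorname{tr}(E^HR^{-1}Z'Q)|&=|\operatorname{tr}(QD_4K_2D_2Q)|\le2\nu\xi.\end{aligned}$$

Testing $P^\perp Z'Q^\perp=Z'-PZ'-Z'Q+PZ'Q$ against the contraction $E^HR^{-1}$, we obtain

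$$\|P^\perp Z'Q^\perp\|_*\ge\frac1t\sum\omega_{ij}x_{ij}-(2\sqrt{20}+2)\kappa\nu\xi.\tag{A.7}$$

Since $T$ and $W'$ are contractions, Lemma A.1 and Rotfel'd's theorem give

$$\|L+Z\|_{\rm c}\ge\|L'+Z'\|_{\rm c}\ge\|L'\|_{\rm c}-\|PZ'Q\|_*+\|P^\perp Z'Q^\perp\|_*-\|PZ'\|_F^2-\|Z'Q\|_F^2.$$

Insert (A.4), (A.6), and (A.7). As $12+3\sqrt{20}<26$, statement (3) follows. ∎

*Proof of Theorem 3.3.* Inequality (3.3) is linear in $\psi$ and involves finitely many of its values. At those arguments, $\psi$ agrees with its piecewise linear interpolant, extended as a constant. That interpolant is a nonnegative combination of functions $\min\{x,v\}$. Dividing $\mathcal L^\natural$ and $\mathcal Z$ by $v$, we may assume that $\psi(x)=\min\{x,1\}$.

Put $s=a\lambda$, $\theta=26\kappa\nu$, and $t=\max\{1,32\kappa\hat d\lambda/s\}$. Checking the two possible values of $t$, we find from (3.2) that

$$4\theta\le s,\quad2\theta^2t^2\le\kappa\lambda,\quad4st\hat d\le1,\quad32\kappa\hat d\lambda\le st,\quad128\kappa\hat d^2\lambda\le1.\tag{A.8}$$

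Let $h_{ij}=\|\mathcal H(i,j,:)\|_F/a$ and $\phi_{ij}=\min\{sh_{ij},\lambda\}$. The right side of (3.3) is then $2\sum_\Omega\phi_{ij}-\frac12\sum\phi_{ij}$.

For each $k$, apply Lemma A.3 to $(\bar A^{(k)}/a,\bar L^{\natural(k)},\bar Z^{(k)})$, and denote the resulting numbers by $x_{ijk}$. Set

$$m_{ij}=\frac1{n_3}\sum_kx_{ijk},\qquad\Theta=\frac\kappa{t^2n_3}\sum_{i,j,k}x_{ijk}^2.$$

By (2.1), $m_{ij}\le h_{ij}$ and $x_{ijk}\le\sqrt{n_3}\,h_{ij}$. In slice $k$, choose $\omega_{ij}=\mathbf 1_\Omega(i,j)/(2d)+x_{ijk}/(2\Delta)$. Averaging over $k$ gives

$$\|\mathcal L^\natural+\mathcal Z\|_\psi-\|\mathcal L^\natural\|_\psi\ge\frac1{2dt}\sum_\Omega m_{ij}+\Theta-\theta\sum m_{ij}.\tag{A.9}$$

By (A.8), every $x\ge0$ satisfies

$$\theta x-\frac{\kappa x^2}{2t^2}\le\min\Big\{\theta x,\frac{\theta^2t^2}{2\kappa}\Big\}\le\frac14\min\{sx,\lambda\}.$$

Averaging over $k$ and summing over pixels, we get

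$$\theta\sum m_{ij}\le\frac\Theta2+\frac14\sum\phi_{ij}.\tag{A.10}$$

It remains to bound $2\sum_\Omega\phi_{ij}$. Suppose first that neither row $i$ nor column $j$ is saturated in any slice. Lemma A.3(2) and (2.1) give $m_{ij}\ge h_{ij}/\sqrt{n_3}$, and so $2\phi_{ij}\le m_{ij}/(2dt)$ by (A.8).

If row $i$ is saturated in some slice, choose one such slice $k$. Then

$$\begin{aligned}2\sum_{j:(i,j)\in\Omega}\phi_{ij}\le2d\lambda&=\frac{4\kappa d\lambda}t\sum_jx_{ijk}\\&\le\sum_j\Big(\frac{\kappa x_{ijk}^2}{4t^2n_3}+\min\Big\{\frac{4\kappa\hat d\lambda}th_{ij},\ 16\kappa\hat d^2\lambda^2\Big\}\Big)\\&\le\sum_j\Big(\frac{\kappa x_{ijk}^2}{4t^2n_3}+\frac{\phi_{ij}}8\Big),\end{aligned}$$

where the last step uses (A.8). All such rows together contribute at most $\Theta/4+\frac18\sum\phi_{ij}$, and the same bound holds for columns. Therefore

$$2\sum_\Omega\phi_{ij}\le\frac1{2dt}\sum_\Omega m_{ij}+\frac\Theta2+\frac14\sum\phi_{ij}.\tag{A.11}$$

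Combining (A.9), (A.10), and (A.11) gives (3.3). ∎
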